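\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
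\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\xhat}{\hat{\mathbf{x}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\relu}{ReLU}

\title{Beyond Light Tails and Stable Rank: General Compressed Sensing from Dependent Measurements, with GNN Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a signal $\bx\in\R^n$, close to a possibly non-convex set $T$, from observations $\by=\bB\bA\bx+\bw$. Here $\bB$ is any fixed mixing matrix and the rows of $\bA$ are independent, centered and isotropic. Naderi and Plan proved that approximate least squares succeeds when these rows are sub-gaussian and $\bB$ has large stable rank. We remove both assumptions. The rows need only satisfy a small-ball condition, with no moment beyond the second, and it is enough that the \emph{rank} of $\bB$ exceed a multiple of the squared Gaussian and empirical mean widths of the structure. The error is then governed by the tail of the spectrum of $\bB$. This tail is the correct quantity for every $\bB$, up to a constant factor in the index at which it starts. For the range of a ReLU Generative Neural Network (GNN), rows with two moments need no more measurements, in order, than the known bound for Gaussian rows. The main step is an extension of Mendelson's small-ball inequality to arbitrary linear mixtures of independent measurements, with exponentially small failure probability and no logarithmic loss.
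\end{abstract}

\section{Introduction}

Compressed sensing asks when a structured signal $\bx\in\R^n$ can be estimated from a few noisy linear measurements $\by=\bM\bx+\bw\in\R^l$. The structure is described by a set $T\subset\R^n$, and a natural estimator is the generalized Lasso
\begin{equation}\tag{P}\label{program}
\text{minimize }\ \|\by-\bM\bx'\|_2^2\quad\text{over }\ \bx'\in T.
\end{equation}
When $\bM$ has independent sub-gaussian rows, the number of measurements that suffices is given by a squared Gaussian mean width \cite{crpw,vershynin}.

This theory has been extended in two separate directions. The first keeps independence and allows heavy tails. The small-ball method of Koltchinskii and Mendelson \cite{km,mendelson14,tropp} bounds $\|\bM\bh\|_2$ from below on any set of directions, assuming only that the measurements are not too often close to zero. An empirical mean width takes the place of the Gaussian one, which is no longer sufficient by itself \cite{lm,zhao}; see also \cite{fu}. The method counts the large coordinates of $\bM\bh$, and it relies on their independence.

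The second direction keeps light tails and allows dependence. Kasiviswanathan and Rudelson \cite{kr} derived restricted eigenvalue bounds for dependent designs from a stable rank condition. Jeong, Li, Plan and Y{\i}lmaz \cite{jlpy} proved a deviation inequality on arbitrary sets for $\bM=\bB\bA$, where $\bB$ is fixed and $\bA$ has independent sub-gaussian rows. From it, Naderi and Plan \cite{np} obtained an error bound for \eqref{program} that covers inexact optimization and model mismatch, provided that $\bB$ has large stable rank. Recently, Diao, Hu, Ulyanov and Wang \cite{diao} extended the deviation inequality to rows with $\psi_\alpha$ tails, $0<\alpha\le2$. Their bound involves the functional $\gamma_\alpha$, so on a $k$-dimensional subspace it asks for stable rank of order $k^{2/\alpha}$. Under polynomial tails, lower bounds are known for a single vector \cite{rv,mp}, and for square matrices $\bB\bA$ when $\bA$ has independent entries with four moments \cite{lp}.

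Here the two directions are joined. We prove an error bound for approximate solutions of \eqref{program} with $\bM=\bB\bA$ and arbitrary closed $T$, in which (i) the rows of $\bA$ may have dependent entries and only two moments, and (ii) the only requirement on $\bB$ concerns its rank. To our knowledge, this is the first general compressed sensing guarantee that allows (i) together with an arbitrary mixing matrix. Most of the work goes into (i), which needs a new small-ball inequality, Theorem \ref{smallball}. Item (ii) then follows by truncating singular values. Our main theorem contains that of \cite{np} as a special case.

We also specialize to the generative priors of Bora, Jalal, Price and Dimakis \cite{bora}, where $T$ is the range of a ReLU network. There the empirical width disappears from the result, and the required rank is determined by the architecture and the small-ball constants.

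\section{Main Results}

\subsection{Problem Setup}\label{setup}

The letters $C,c$ denote positive absolute constants, and $\lesssim$ hides such a constant. Throughout, $\bB\in\R^{l\times m}$ is fixed, and the rows $\ba_1^\top,\dots,\ba_m^\top$ of $\bA\in\R^{m\times n}$ are independent with $\E\ba_i=\mathbf 0$ and $\E\ba_i\ba_i^\top=\bI_n$. They need not be symmetric or identically distributed.

Isotropic rows can vanish with probability close to one, so some non-degeneracy is needed. Let $S\subset\Sph^{n-1}$ be non-empty and let $\ba_i'$ be an independent copy of $\ba_i$. The \emph{small-ball condition} on $S$, with parameters $L,\mu>0$, is
\begin{equation}\tag{SB}\label{sb}
\E\min\big\{\ip{\ba_i-\ba_i'}{\bh}^2,\,L^2\big\}\ge\mu^2\qquad\text{for all }i\le m,\ \bh\in S.
\end{equation}
Truncated second moments were used in this way by Yaskov \cite{yaskov}. Put $Y=\ip{\ba_i-\ba_i'}{\bh}$. Since $\E Y^2=2$, we always have $\mu\le\min\{L,\sqrt2\}$. Each of the following, if uniform in $i$ and $\bh$, implies \eqref{sb}.
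\begin{itemize}
\item $\Prob(|Y|\ge L)\ge p$. Take $\mu=L\sqrt p$.
\item $\E|\ip{\ba_i}{\bh}|\ge\kappa$. Take $L=1/\kappa$ and $\mu=\kappa/2$, using $\E|Y|\ge\kappa$ and $\min\{|Y|,L\}\ge|Y|-Y^2/(4L)$.
\item $\|\ip{\ba_i}{\bh}\|_{L_q}\le\kappa$ for some $q>2$. Take $L=(2\kappa)^{q/(q-2)}$ and $\mu=1$, using $\E Y^2\mathbf 1_{|Y|>L}\le(2\kappa)^q/L^{q-2}$.
\end{itemize}
We call the rows \emph{$K$-sub-gaussian} if $\E\exp(\ip{\ba_i}{\bh}^2/K^2)\le2$ for all $i$ and all unit $\bh$. This forces $K>1.2$.

We measure the size of $S$ by its \emph{Gaussian} and \emph{empirical mean widths},
\[
w(S)\coloneqq\E\sup_{\bh\in S}\ip{\bg}{\bh},\qquad
W(S)\coloneqq\sup_{\bth\in\Sph^{m-1}}\E\sup_{\bh\in S}|\ip{\bA^\top\bth}{\bh}|,
\]
where $\bg$ is a standard Gaussian vector. The first definition is used for any bounded set. Neither width depends on $\bB$. If $S$ lies in a $k$-dimensional subspace, both are at most $\sqrt k$, because $\bA^\top\bth$ is isotropic. For another example, let $S$ consist of $n_1\times n_2$ matrices of rank at most $r$, and let $\bA$ have independent entries with $L_4$ norms at most $\kappa$. Then Lata{\l}a's bound on the operator norm \cite{latala} gives $W(S)\lesssim\kappa\sqrt{r(n_1+n_2)}$, as in the Gaussian case.

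Finally, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\bB$. Its stable rank and its \emph{spectral tails} are
\[
\sr(\bB)\coloneqq\frac{\|\bB\|_F^2}{\|\bB\|^2},\qquad
\tau_j(\bB)\coloneqq\Big(\sum_{i>j}\sigma_i^2\Big)^{1/2}.
\]
Such tails are familiar from the theory of benign overfitting \cite{bllt}. We have $\tau_j(\bB)>0$ exactly when $j<\rank(\bB)$, and $\tau_j(\bB)\ge\|\bB\|_F/\sqrt2$ whenever $\sr(\bB)\ge2j$.

\subsection{Main Theorem}

Let $T\subset\R^n$ be closed and non-empty, fix $\bx\in\R^n$, and let $\bx_0$ be a point of $T$ nearest to $\bx$. Let $S\subset\Sph^{n-1}$ be any non-empty set with $T-\bx_0\subset\R_+S$. When $T\neq\{\mathbf 0\}$ is a cone, $S=T'\coloneqq(T-T)\cap\Sph^{n-1}$ works for every $\bx$. We observe
\[
\by=\bB\bA\bx+\bw+\be,
\]
where $\bw$ is fixed, while $\be$ may depend on $\bA$ and satisfies $\|\be\|_2\le\eta$. The estimate is any $\xhat\in T$ with
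\begin{equation}\label{approx}
\|\by-\bB\bA\xhat\|_2^2\le\inf_{\bx'\in T}\|\by-\bB\bA\bx'\|_2^2+\epsilon^2.
\end{equation}

\begin{theorem}\label{main}
Let $u\ge1$, let $j<\rank(\bB)$ be an integer, and put $\tau=\tau_j(\bB)$.

\smallskip\noindent
\textup{(a)} Suppose that \eqref{sb} holds on $S$ and that
\begin{equation}\label{rankcond}
j\ge C\,\frac{L^2}{\mu^2}\Big(\frac{w^2(S)+W^2(S)}{\mu^2}+u\Big).
\end{equation}
Then for each $t\ge1$, with probability at least $1-e^{-u}-2/t$,
\begin{equation}\label{boundA}
\|\bx-\xhat\|_2\lesssim\frac{t\,W(S)}{\mu^2\tau^2}\|\bB^\top\bw\|_2+\frac{\epsilon+\eta}{\mu\tau}+\frac{\sqrt t\,\|\bB\|_F}{\mu\tau}\dist(\bx,T).
\end{equation}
If $\bw=\mathbf 0$ and $\bx\in T$, the probability is at least $1-e^{-u}$, and the event depends on $\bx$ only through $S$.

\smallskip\noindent
\textup{(b)} Suppose instead that the rows are $K$-sub-gaussian and $j\ge CK^2\log K\,(w^2(S)+u)$. Then with probability at least $1-8e^{-u}$,
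\begin{equation}\label{boundB}
\|\bx-\xhat\|_2\lesssim\frac{K(w(S)+\sqrt u)}{\tau^2}\|\bB^\top\bw\|_2+\frac{\epsilon+\eta}{\tau}+\frac{\|\bB\|_F+K\sqrt{u\log K}\,\|\bB\|}{\tau}\dist(\bx,T).
\end{equation}
\end{theorem}

To compare with \cite[Theorem 2.1]{np}, let $T$ be a cone, and take $S=T'$, $\eta=0$ and $\sr(\bB)\ge2j$. For fixed $L,\mu,t$, the right side of \eqref{boundA} is at most a constant times
\[
\frac{W(T')}{\|\bB\|_F\sqrt{\sr(\bB)}}\|\bw\|_2+\frac{\epsilon}{\|\bB\|_F}+\dist(\bx,T).
\]
Part (b), with $u=\max\{1,w^2(T')\}$, gives the same expression with $Kw(T')$ in place of $W(T')$. This implies the theorem of \cite{np} under its hypothesis $\sr(\bB)\gg K^2\log K\,w^2(T')$. (The mismatch coefficient stated there is $K\sqrt{l/\sr(\bB)}$, although the proof there already yields a constant.) Thus all three terms, including the denoising of a fixed $\bw$, keep their form without the sub-gaussian assumption.

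Some polynomial dependence on $t$ in (a) is unavoidable for least squares. For instance, take $\bB=\bI_m$, $T=\R\times\{0\}$, $\bx=(0,1)$ and $\ba_i=(\xi_i,\zeta_i)$ with random signs $\xi_i$. Without noise, the first coordinate of the minimizer is the sample mean of the variables $\xi_i\zeta_i$, which need have only two moments.

What is gained by passing from stable rank to rank? Let $\bB$ be the $m\times m$ lower triangular matrix of ones, so that the rows of $\bB\bA$ form a random walk. Then $\sigma_i\asymp m/i$ and $\sr(\bB)\asymp1$, so the stable rank hypothesis fails however large $m$ is. Theorem \ref{main} applies with $\tau_j(\bB)\asymp m/\sqrt j$ for $j\le m/2$.

For such matrices, the ratio $\|\bB\|_F/\tau$ in the mismatch term is large. It can be removed by reweighting. If $2j<\rank(\bB)$, let $\bF$ be the contraction constructed for \eqref{flat} below, with $2j$ in place of $j$, and solve \eqref{program} for the data $(\bF\by,\bF\bB\bA)$. Theorem \ref{main}(a), applied to $\bF\bB$, then gives \eqref{boundA} with $\tau=\tau_{2j}(\bB)$ and with mismatch coefficient $\sqrt t/\mu$.

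\subsection{A Small-Ball Inequality for Dependent Measurements}

Part (a) rests on the following inequality, in which $\bB\bA S=\{\bB\bA\bh:\bh\in S\}$.

\begin{theorem}\label{smallball}
Suppose that \eqref{sb} holds on $S$. For every $\bB$ and every $u\ge1$, with probability at least $1-e^{-u}$,
\[
\inf_{\bh\in S}\|\bB\bA\bh\|_2\ge c\mu\|\bB\|_F-C\Big(L\|\bB\|\sqrt u+\frac{\|\bB\|_F\,w(S)+\E\,w(\bB\bA S)}{\sqrt u}\Big).
\]
\end{theorem}

Conditioning on $\bg$ shows that
\begin{equation}\label{widthcomp}
\E\,w(\bB\bA S)\le W(S)\,\E\|\bB^\top\bg\|_2\le W(S)\|\bB\|_F.
\end{equation}
For $\bB=\bI_m$, $\mu=L\sqrt p$ and $u$ a small multiple of $pm$, the lower bound is therefore positive once $m\gg(w(S)+W(S))^2/(Lp)^2+1/p$. This has the form of the classical threshold for independent rows \cite{km,tropp}, with the Gaussian width added.

As in \cite{mendelson21}, the proof uses a net supplied by Sudakov's inequality and controls the oscillation around it. Since we cannot count large coordinates, we pair $\bB\bA\bh$ with a test vector instead. The bounded part of the oscillation is controlled by Gaussian smoothing, a device used for independent rows by Oliveira \cite{oliveira}. For the unbounded part we discard a few rows, in the spirit of \cite{rebrova}. The main point is that the test vectors for which the remainder is small form a large convex set, which can be defined without revealing the symmetrization signs. Those signs are then still available to show that each net point has a good test vector in this set.

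The next proposition describes the sense in which the results are sharp.

\begin{proposition}\label{sharp}
\textup{(i)} For every $\bB$, every $\bA$ as in Section \ref{setup}, and every subspace $T$ of dimension $2j\ge2$,
\[
\E\min_{\bh\in T\cap\Sph^{n-1}}\|\bB\bA\bh\|_2^2\le2\tau_j^2(\bB).
\]
\textup{(ii)} For every $m\ge1$ and $L\ge2$, there are $n$, a finite set $S\subset\Sph^{n-1}$, and a matrix $\bA$ as in Section \ref{setup} satisfying \eqref{sb} with $\mu=1$, such that $W(S)\le4\sqrt m/L$, the width $w(S)$ is as small as we wish, and $\ker\bA$ meets $S$ with probability at least $0.99$.
\end{proposition}

By (i), with probability at least $1/2$ some unit $\bh\in T$ has $\|\bB\bA\bh\|_2\le2\tau_j(\bB)$. If $\tau_j(\bB)=0$, uniform recovery on $T$ is impossible. Otherwise the signals $\pm\eta\bh/(2\tau_j(\bB))$ can both produce $\by=\mathbf 0$, so every estimator has worst-case error at least $\eta/(2\tau_j(\bB))$. For fixed $L,\mu$ and $\epsilon=0$, Theorem \ref{main} gives the upper bound $O(\eta/\tau_{j'}(\bB))$ with $j'=O(j)$. The two bounds agree up to a constant when the spectrum decays polynomially and $\rank(\bB)\ge2j'$. By (ii), applied with $\bB=\bI_m$, $T=\R_+S$ and $\bx=\mathbf 0$, the term $L^2W^2(S)$ in \eqref{rankcond} cannot be lowered in general.

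\section{Application to Generative Neural Networks}

For Gaussian measurements and a ReLU prior, $O(kd\log n)$ measurements suffice \cite{bora}. Naderi and Plan \cite{np} allowed sub-gaussian rows and mixing, with stable rank $O(kd\log(p'/k))$ in the notation below. Jalal, Liu, Dimakis and Caramanis \cite{jalal} treated independent rows with four moments, as well as outliers, by a median-of-means estimator. For independent rows, lower bounds on unions of subspaces also follow from VC arguments \cite{lm}. We now allow mixing and two moments together.

\subsection{GNN and a Restricted Lower Bound}

Let $G:\R^k\to\R^n$ be given by
\[
G(\bz)=\relu(\mathbf V_d\relu(\cdots\relu(\mathbf V_1\bz)\cdots)),\qquad\mathbf V_i\in\R^{p_i\times p_{i-1}},
\]
where $p_0=k$, $p_d=n$, and all $p_i\ge k$. The weights are arbitrary, except that we exclude $G\equiv\mathbf 0$. Put $T=\ran(G)$ and $p'=(p_1\cdots p_d)^{1/d}$. The following count is known; see \cite{bora} and \cite[Lemma 3.1]{np}.

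\begin{lemma}\label{count}
The set $T$ is a closed cone contained in a union of $N\le(ep'/k)^{kd}$ subspaces of dimension at most $k$.
\end{lemma}

With only two moments, $W(T')$ can be much larger than $w(T')$. However, the failure probability in Theorem \ref{smallball} is exponentially small, so we can treat each pair of subspaces separately.

\begin{proposition}\label{gnnlower}
Suppose that \eqref{sb} holds on $T'$, that $u\ge1$, and that the integer $j$ satisfies
\begin{equation}\label{gnncond}
C\,\frac{L^2}{\mu^2}\Big(\frac{k}{\mu^2}+kd\log\frac{ep'}{k}+u\Big)\le j<\rank(\bB).
\end{equation}
Then with probability at least $1-e^{-u}$, we have $\|\bB\bA\bh\|_2\ge c\mu\tau_j(\bB)\|\bh\|_2$ for all $\bh\in T-T$.
\end{proposition}

\subsection{Recovery with Generative Priors}

\begin{corollary}\label{gnn}
Under the assumptions of Proposition \ref{gnnlower}, let $\by=\bB\bA\bx+\bw+\be$, where $\bw\sim\mathcal N(\mathbf 0,\nu^2\bI_l)$ is independent of $\bA$ and $\|\be\|_2\le\eta$. Let $\xhat\in T$ satisfy \eqref{approx}. For each $t\ge1$, with probability at least $1-2e^{-u}-1/t$,
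\[
\|\bx-\xhat\|_2\lesssim\frac{\nu\sqrt{kd\log(ep'/k)+u}+\epsilon+\eta+\sqrt t\,\|\bB\|_F\dist(\bx,\ran(G))}{\mu\,\tau_j(\bB)}.
\]
If $\bx\in\ran(G)$, the probability is at least $1-2e^{-u}$.
\end{corollary}

For fixed $L,\mu$, the requirement is $\rank(\bB)\gg kd\log(ep'/k)$. This is the order required in \cite{np}, now for the rank and for rows with two moments. The corollary denoises the Gaussian part of the noise. For sub-gaussian rows, fixed noise is denoised as well, by Theorem \ref{main}(b) and the width estimate \cite[Proposition 3.2]{np}.

\section{Summary}

The small-ball inequality extends to arbitrary linear mixtures of independent measurements. As a result, the generalized Lasso is stable for dependent measurements with two moments. The rank of the mixing matrix counts the measurements, and its spectral tail sets their strength. Our proof uses the second moments to pass from a Euclidean net to the whole set. We leave open whether Proposition \ref{gnnlower} holds with no moment assumption at all.

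\begin{thebibliography}{99}\small
\bibitem{bllt} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.} 117, 2020.
\bibitem{bora} A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem{crpw} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{diao} T. Diao, X. Hu, V. Ulyanov and H. Wang. Uniform concentration for $\alpha$-subexponential random operators. arXiv:2603.09487, 2026.
\bibitem{fu} S. Fu, H. Xu, Q. Zhang and D. Tao. Restricted eigenvalues beyond Gaussian width: threshold occupancy under heavy tails. arXiv:2609.03504, 2026.
\bibitem{jalal} A. Jalal, L. Liu, A. Dimakis and C. Caramanis. Robust compressed sensing using generative models. \emph{NeurIPS}, 2020.
\bibitem{jlpy} H. Jeong, X. Li, Y. Plan and \"O. Y{\i}lmaz. Sub-Gaussian matrices on sets: optimal tail dependence and applications. \emph{Comm. Pure Appl. Math.} 75, 2022. arXiv:2001.10631.
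\bibitem{kr} S. Kasiviswanathan and M. Rudelson. Restricted eigenvalue from stable rank with applications to sparse linear regression. \emph{COLT}, 2018.
\bibitem{kleinrio} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 2005.
\bibitem{km} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{latala} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 2005.
\bibitem{lm} G. Lecu\'e and S. Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19, 2017.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lp} B. Letwin and A. R. Polavarapu. On the smallest singular value of the product of random and deterministic matrices. arXiv:2607.06785, 2026.
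\bibitem{mendelson14} S. Mendelson. Learning without concentration. \emph{COLT}, 2014.
\bibitem{mendelson21} S. Mendelson. Extending the scope of the small-ball method. arXiv:1709.00843, 2017.
\bibitem{mp} S. Mendelson and G. Paouris. Stable recovery and the coordinate small-ball behaviour of random vectors. arXiv:1904.08532, 2019.
\bibitem{np} A. Naderi and Y. Plan. Beyond independent measurements: general compressed sensing with GNN application. \emph{NeurIPS Workshop on Deep Learning and Inverse Problems}, 2021.
\bibitem{oliveira} R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
\bibitem{rebrova} E. Rebrova and R. Vershynin. Norms of random matrices: local and global problems. \emph{Adv. Math.} 324, 2018.
\bibitem{rv} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.
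\bibitem{talagrand} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\bibitem{tropp} J. Tropp. Convex recovery of a structured signal from independent random linear measurements. In \emph{Sampling Theory, a Renaissance}, 2015.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{yaskov} P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188, 2014.
\bibitem{zhao} J. Zhao. Small-ball marginals do not control restricted eigenvalues by Euclidean Gaussian width. arXiv:2609.11795, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

We first derive Theorem \ref{main} from Theorem \ref{smallball}, and then prove the latter.

\begin{proof}[Proof of Theorem \ref{main}]
Write $\bM=\bB\bA$, $\br=\bx-\bx_0$, $\bh=\xhat-\bx_0$, and $Z=\sup_{\bv\in S}|\ip{\bM\bv}{\bw}|$. Comparing $\xhat$ with $\bx_0$ in \eqref{approx}, as in \cite{np}, gives
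\begin{equation}\label{basic}
\|\bM\bh\|_2^2\le2\ip{\bM\bh}{\bM\br+\bw+\be}+\epsilon^2.
\end{equation}
Suppose that $\inf_{\bv\in S}\|\bM\bv\|_2\ge s>0$. Since $\bh\in\R_+S$, we have $\|\bh\|_2\le\|\bM\bh\|_2/s$ and $\ip{\bM\bh}{\bw}\le\|\bM\bh\|_2Z/s$. Hence \eqref{basic} yields $\|\bM\bh\|_2\le2(\|\bM\br\|_2+Z/s+\eta)+\epsilon$, and so
\begin{equation}\label{det}
\|\bx-\xhat\|_2\le\|\br\|_2+\frac{2Z}{s^2}+\frac{\epsilon+2\eta+2\|\bM\br\|_2}{s}.
\end{equation}

To find $s$, we truncate the spectrum at $\lambda=\tau/\sqrt j$. Let $\bF$ be diagonal in a basis of left singular vectors of $\bB$, with entries $\min\{1,\lambda/\sigma_i\}$, and equal to the identity on $\ker\bB^\top$. Then $\tilde\bB=\bF\bB$ has singular values $\min\{\sigma_i,\lambda\}$. If $\sigma_j\ge\lambda$, the first $j$ of them contribute $j\lambda^2=\tau^2$ to $\|\tilde\bB\|_F^2$. Otherwise the remaining ones are unchanged and contribute $\tau^2$. Thus
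\begin{equation}\label{flat}
\|\bF\|\le1,\qquad\|\tilde\bB\|_F\ge\tau,\qquad\|\tilde\bB\|\le\lambda\le\|\tilde\bB\|_F/\sqrt j.
\end{equation}

(a) Apply Theorem \ref{smallball} to $\tilde\bB$ with $u'=u+C'(w^2(S)+W^2(S))/\mu^2$. By \eqref{widthcomp} and \eqref{flat}, with probability at least $1-e^{-u}$,
\begin{equation}\label{lower}
\inf_{\bv\in S}\|\bM\bv\|_2\ge\inf_{\bv\in S}\|\tilde\bB\bA\bv\|_2
\ge\|\tilde\bB\|_F\Big(c\mu-CL\sqrt{\frac{u'}{j}}-C\,\frac{w(S)+W(S)}{\sqrt{u'}}\Big)\ge\frac{c\mu\tau}{2}.
\end{equation}
For the last inequality, we first choose $C'$ large and then the constant in \eqref{rankcond}.

By definition, $\E Z\le W(S)\|\bB^\top\bw\|_2$. The coordinates of $\bA\br$ are independent and centered with variance $\|\br\|_2^2$, so $\E\|\bM\br\|_2^2=\|\bB\|_F^2\|\br\|_2^2$. By Markov's inequality, each of the bounds
\begin{equation}\label{markov}
Z\le t\,W(S)\|\bB^\top\bw\|_2,\qquad\|\bM\br\|_2\le\sqrt t\,\|\bB\|_F\|\br\|_2
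\end{equation}
fails with probability at most $1/t$. Substituting in \eqref{det} and using $\mu\tau\le\sqrt2\|\bB\|_F$ gives \eqref{boundA}. When $\bw=\mathbf 0$ and $\br=\mathbf 0$, only the event \eqref{lower} is needed.

(b) Theorem 1.1 of \cite{jlpy} states that, for any fixed matrix $\bB'$ and bounded set $V$, with probability at least $1-3e^{-u}$,
\[
\sup_{\bv\in V}\big|\|\bB'\bA\bv\|_2-\|\bB'\|_F\|\bv\|_2\big|\le CK\sqrt{\log K}\,\|\bB'\|\Big(w(V)+\sqrt u\sup_{\bv\in V}\|\bv\|_2\Big).
\]
With $(\bB',V)=(\tilde\bB,S)$, this and \eqref{flat} allow $s=\tau/2$. With $(\bB',V)=(\bB,\{\br\})$, it gives $\|\bM\br\|_2\le(\|\bB\|_F+CK\sqrt{u\log K}\|\bB\|)\|\br\|_2$.

The linear process $\bv\mapsto\ip{\bA\bv}{\bB^\top\bw}$ has $\psi_2$ norm at most $CK\|\bB^\top\bw\|_2\|\bv\|_2$. Talagrand's comparison inequality \cite[Section 8.6]{vershynin} therefore gives $Z\lesssim K\|\bB^\top\bw\|_2(w(S)+\sqrt u)$ with probability at least $1-2e^{-u}$. Now \eqref{boundB} follows from \eqref{det}.
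\end{proof}

The next lemma collects the classical results used for Theorem \ref{smallball}. From now on, $\bxi=(\xi_1,\dots,\xi_m)$ is a vector of independent uniform signs.

\begin{lemma}\label{tools}
\begin{enumerate}
\item[\textup{(i)}] \textup{(Sudakov \cite[Section 7.4]{vershynin}.)} There is an absolute constant $C_0$ with the following property. If $V$ is bounded, $u\ge1$, $\delta>0$ and $\delta\ge C_0w(V)/\sqrt u$, then $V$ is covered by at most $e^u$ Euclidean balls of radius $\delta$ centered in $V$.

\item[\textup{(ii)}] \textup{(Symmetrization and contraction \cite[Sections 4.2 and 6.1]{lt}.)} Let $\mathbf X_i$ be independent centered random vectors, let $U=-U$ be bounded, and let $f:\R\to\R$ be $1$-Lipschitz. Then
\[
\E\sup_{\bv\in U}\sum_i\big[f(\ip{\mathbf X_i}{\bv})-\E f(\ip{\mathbf X_i}{\bv})\big]\le4\,\E\sup_{\bv\in U}\sum_i\ip{\mathbf X_i}{\bv}.
\]

\item[\textup{(iii)}] \textup{(Klein and Rio \cite[Theorem 1.1]{kleinrio}.)} Let $(Y_{i,v})_v$, $i\le m$, be independent centered processes on a countable index set, with $|Y_{i,v}|\le b$ and $\sum_i\E Y_{i,v}^2\le\Sigma^2$. Then $Z=\sup_v\sum_iY_{i,v}$ satisfies, for $s>0$,
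\[
\Prob(Z\ge\E Z+s)\le\exp\Big(-\frac{s^2}{2\Sigma^2+4b\,\E Z+3bs}\Big).
\]

\item[\textup{(iv)}] \textup{(Control by two points \cite[Theorem 3.1.1]{talagrand}.)} Let $\mathcal A$ be an event in a product of $m$ probability spaces, and let $s>0$. Outside a set of probability at most $2^{-s}\Prob(\mathcal A)^{-2}$, every $\omega$ admits $\omega',\omega''\in\mathcal A$ with $|\{i:\omega_i\notin\{\omega_i',\omega_i''\}\}|\le s$.

\item[\textup{(v)}] \textup{(Convex concentration \cite[Section 4.1]{talagrand}.)} If $f:\R^m\to\R$ is convex and $\lambda$-Lipschitz, then $\Prob(|f(\bxi)-\operatorname{Med}f(\bxi)|>s)\le4e^{-s^2/(16\lambda^2)}$ for $s>0$.
\end{enumerate}
\end{lemma}

The processes below are continuous in their index, so the countability assumption in (iii) causes no difficulty. We also need a lower bound for a single vector that is insensitive to large coefficients.

\begin{lemma}\label{signs}
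Let $\bH,\bar\bH\in\R^{l\times m}$ satisfy $\bH\bH^\top\succeq\bar\bH\bar\bH^\top$. For every $\by_0\in\R^l$ and $s\ge1$, with probability at least $1-e^{-s}$,
\[
\|\by_0+\bH\bxi\|_2\ge\|\bar\bH\|_F-C\sqrt s\,\|\bar\bH\|.
\]
\end{lemma}

\begin{proof}
We may assume $\bar\bH\ne\mathbf 0$. By Weyl's monotonicity theorem, $\sigma_i(\bH)\ge\sigma_i(\bar\bH)$ for all $i$. Hence there is a contraction $\bF$, diagonal in a basis of left singular vectors of $\bH$, such that $\bF\bH$ and $\bar\bH$ have the same singular values.

The function $f(\bxi)=\|\bF(\by_0+\bH\bxi)\|_2$ is convex and $\|\bar\bH\|$-Lipschitz, and $\E f^2=\|\bF\by_0\|_2^2+\|\bar\bH\|_F^2$. Integrating Lemma \ref{tools}(v) gives $\operatorname{Med}f\ge(\E f^2)^{1/2}-C\|\bar\bH\|\ge\|\bar\bH\|_F-C\|\bar\bH\|$. A second use of (v) proves the claim, since $\|\by_0+\bH\bxi\|_2\ge f(\bxi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smallball}]
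Assume $\bB\ne\mathbf 0$, and set
\[
\Delta=L\|\bB\|\sqrt u+\frac{\|\bB\|_Fw(S)+\E\,w(\bB\bA S)}{\sqrt u},\qquad
\delta=\frac{C_0\Delta}{\|\bB\|_F},\qquad\beta=\frac{\Delta}{\sqrt u},\qquad\rho=\frac{\mu\|\bB\|_F}{4(2C_0+1)}.
\]
We show that $\inf_{\bh\in S}\|\bB\bA\bh\|_2\ge\rho-C\Delta$ with probability at least $1-7e^{-u}$. Replacing $u$ by $3u$ then proves the theorem. We may assume that
\begin{equation}\label{large}
\mu\|\bB\|_F\ge C_1\Delta
\end{equation}
for a large absolute constant $C_1$, since otherwise the claim is trivial for $C\ge C_1$.

\medskip\noindent\emph{Step 1: The net and the splitting.}
By Lemma \ref{tools}(i), $S$ has a $\delta$-net $\mathcal N\subset S$ with $|\mathcal N|\le e^u$. Let $U=\{\bv\in S-S:\|\bv\|_2\le\delta\}$. This set is symmetric and contains $\mathbf 0$.

We realize $\bA$ as follows. Take independent copies $\bA^+,\bA^-$ of $\bA$ and independent signs $\bxi$, and put $\ba_i=\ba_i^+$ if $\xi_i=1$ and $\ba_i=\ba_i^-$ otherwise. Let $\bb_1,\dots,\bb_m$ be the columns of $\bB$. For $\bz\in\R^l$ and $\bv\in U$, write
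\[
X_i(\bz,\bv)=\ip{\bb_i}{\bz}\ip{\ba_i}{\bv},\qquad\text{so that}\qquad\sum_iX_i(\bz,\bv)=\ip{\bz}{\bB\bA\bv}.
\]
Define $X_i^\pm$ in the same way from $\ba_i^\pm$. Let $\psi(s)=\max\{-\beta,\min\{s,\beta\}\}$ and $\phi(s)=|s-\psi(s)|=(|s|-\beta)_+$. Both functions are $1$-Lipschitz. Moreover $\psi$ is odd, while $\phi$ is even and convex with $\phi(s)\le s^2/\beta$. For $I\subset[m]$, define
\[
\Psi(\bz)=\sup_{\bv\in U}\sum_{i=1}^m\psi(X_i(\bz,\bv)),\qquad
\Phi_I(\bz)=\sum_{\pm}\ \sup_{\bv\in U}\sum_{i\in I}\phi(X_i^\pm(\bz,\bv)).
\]
Note that $\Phi_I$ does not depend on $\bxi$. We compare both functions with the deterministic function $Q=Q_1+Q_2$, where
\[
Q_1(\bz)=\E\sup_{\bv\in U}\ip{\bz}{\bB\bA\bv},\qquad Q_2(\bz)=\delta^2\|\bB^\top\bz\|_2^2/\beta.
\]
The functions $Q$ and $\Phi_I$ are finite, non-negative, even and convex, and they vanish at $\mathbf 0$. Also $Q(2\bz)\le4Q(\bz)$. Let $\E_\bg$ denote integration over an independent standard Gaussian vector $\bg\in\R^l$. Since $U\subset S-S$,
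\begin{equation}\label{meanQ}
\E_\bg Q(\bg)\le2\,\E\,w(\bB\bA S)+\delta^2\|\bB\|_F^2/\beta\le(2+C_0^2)\sqrt u\,\Delta\eqqcolon R_0.
\end{equation}
For fixed $\bz$ and $\bv\in U$, the variables $X_i=X_i(\bz,\bv)$ are centered, and isotropy gives
\begin{equation}\label{moments}
\sum_i\E X_i^2\le\beta Q_2(\bz),\qquad\sum_i|\E\psi(X_i)|\le\sum_i\E\phi(X_i)\le Q_2(\bz).
\end{equation}

\medskip\noindent\emph{Step 2: The bounded part.}
Fix $\bz$, and let $Z=\sup_{\bv\in U}\sum_i[\psi(X_i)-\E\psi(X_i)]\ge0$. Lemma \ref{tools}(ii) gives $\E Z\le4Q_1(\bz)$, and \eqref{moments} gives $\Psi(\bz)\le Z+Q_2(\bz)$. Therefore
\[
\Psi(\bz)-20Q(\bz)\le Z-5\,\E Z-Q_2(\bz).
\]
For $s>0$, apply Lemma \ref{tools}(iii) with $b=2\beta$, $\Sigma^2=\beta Q_2(\bz)$ and deviation $s'=s+4\,\E Z+Q_2(\bz)$. The denominator in that bound is at most $8\beta s'$, so
\[
\Prob\big(\Psi(\bz)-20Q(\bz)\ge s\big)\le e^{-s/(8\beta)},\qquad\text{and hence}\qquad\E\exp\frac{\Psi(\bz)-20Q(\bz)}{16\beta}\le2.
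\]
Put $f=(\Psi-20Q)/(16\beta)$. By Fubini's theorem and Markov's inequality, the event $\mathcal E_1=\{\E_\bg e^{f(\bg)}\le2e^u\}$ has probability at least $1-e^{-u}$. For every $\bz$, a Gaussian change of variables and Jensen's inequality give
\[
\log\E_\bg e^{f(\bg)}=\log\E_\bg e^{f(\bz+\bg)-\ip{\bz}{\bg}-\|\bz\|_2^2/2}\ge\E_\bg f(\bz+\bg)-\|\bz\|_2^2/2.
\]
Since $16\beta(u/2+u+\log2)\le40\sqrt u\Delta$, on $\mathcal E_1$ we have
\begin{equation}\label{smooth}
\E_\bg\Psi(\bz+\bg)\le20\,\E_\bg Q(\bz+\bg)+40\sqrt u\,\Delta\qquad\text{for all }\|\bz\|_2\le\sqrt u.
\end{equation}

\medskip\noindent\emph{Step 3: The unbounded part.}
Let $\omega_i=(\ba_i^+,\ba_i^-)$ and $\Lambda_\omega(I)=\E_\bg\Phi_I(2\bg)$. This quantity depends only on $(\omega_i)_{i\in I}$, and it is increasing and subadditive in $I$. By Lemma \ref{tools}(ii) and \eqref{moments}, $\E\Phi_{[m]}(\bz)\le8Q(\bz)$ for every $\bz$. Hence $\E\Lambda_\omega([m])\le32R_0$ by \eqref{meanQ}, and $\mathcal A=\{\omega:\Lambda_\omega([m])\le64R_0\}$ has probability at least $1/2$.

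Apply Lemma \ref{tools}(iv) with $s=2u$. With probability at least $1-4e^{-u}$, there are $\omega',\omega''\in\mathcal A$ and a partition $[m]=J\cup I'\cup I''$ with $|J|\le2u$, such that $\omega$ agrees with $\omega'$ on $I'$ and with $\omega''$ on $I''$. In that case $\Lambda_\omega(J^c)\le\Lambda_{\omega'}(I')+\Lambda_{\omega''}(I'')\le128R_0$. Thus the event
\[
\mathcal E_2=\{\text{some }J\subset[m]\text{ has }|J|\le2u\text{ and }\Lambda_\omega(J^c)\le128R_0\}
\]
has probability at least $1-4e^{-u}$. On $\mathcal E_2$, let $J$ be the first such set in a fixed ordering.

\medskip\noindent\emph{Step 4: The test vectors.}
On $\mathcal E_2$, put $R=208R_0$ and
\[
\Gamma(\bz)=20Q(2\bz)+\Phi_{J^c}(2\bz),\qquad\mathcal K=\{\bz:\Gamma(\bz)\le R\},\qquad V=\{\bb_i:i\in J\}^\perp.
\]
These objects depend on $\omega$ but not on $\bxi$, and $\E_\bg\Gamma(\bg)\le80R_0+128R_0=R$. The set $\mathcal K$ is closed, convex and symmetric, and has $\mathbf 0$ in its interior. Its polar $\mathcal K^\circ$ is therefore compact, and the support function of $\mathcal K^\circ$ is the gauge $\|\cdot\|_{\mathcal K}$. Convexity and $\Gamma(\mathbf 0)=0$ give $\|\bz\|_{\mathcal K}\le1+\Gamma(\bz)/R$. Consequently,
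\begin{equation}\label{polar}
w(\mathcal K^\circ)\le2.
\end{equation}

Call $\bz$ \emph{admissible} if $\bz\in\mathcal K\cap V$ and $\|\bz\|_2\le\sqrt u$. Let $\bz$ be admissible and $\bv\in U$. For $i\in J$, the function $X_i(\bz+\bg,\bv)=X_i(\bg,\bv)$ is odd in $\bg$, so it and its image under $\psi$ both have $\E_\bg$-mean zero. For $i\notin J$, we use $X_i\le\psi(X_i)+\phi(X_i^+)+\phi(X_i^-)$. On $\mathcal E_1\cap\mathcal E_2$, it follows from \eqref{smooth} and the convexity of $\Gamma$ that
\begin{align}
\ip{\bz}{\bB\bA\bv}=\E_\bg\sum_iX_i(\bz+\bg,\bv)
&\le\E_\bg\big[\Psi(\bz+\bg)+\Phi_{J^c}(\bz+\bg)\big]\notag\\
&\le\E_\bg\Gamma\Big(\frac{\bz+\bg}{2}\Big)+40\sqrt u\,\Delta
\le R+40\sqrt u\,\Delta\le C\sqrt u\,\Delta.\label{osc}
\end{align}
This holds simultaneously for all admissible $\bz$ and all $\bv\in U$.

\medskip\noindent\emph{Step 5: Each net point has a good test vector.}
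For $\bh\in\mathcal N$, let $\bD_\bh$ be the diagonal matrix with entries $d_i=\ip{\ba_i^+-\ba_i^-}{\bh}/2$, and let $\bar\bD_\bh$ have diagonal entries $\min\{|d_i|,L/2\}$. Then
\begin{equation}\label{decomp}
\bB\bA\bh=\tfrac12\bB(\bA^++\bA^-)\bh+\bB\bD_\bh\bxi.
\end{equation}
The quantity $\|\bB\bar\bD_\bh\|_F^2=\sum_i\|\bb_i\|_2^2\min\{d_i^2,L^2/4\}$ is a sum of independent terms in $[0,L^2\|\bB\|^2/4]$. By \eqref{sb}, its mean is at least $\mu^2\|\bB\|_F^2/4$. By Chernoff's inequality and \eqref{large}, it falls below half its mean with probability at most
\[
\exp\Big(-\frac{\mu^2\|\bB\|_F^2}{8L^2\|\bB\|^2}\Big)\le e^{-2u}.
\]
Hence the event $\mathcal E_3=\{\|\bB\bar\bD_\bh\|_F\ge\mu\|\bB\|_F/3\text{ for all }\bh\in\mathcal N\}$ has probability at least $1-e^{-u}$. Like $\mathcal E_2$, it depends only on $\omega$.

Fix $\omega\in\mathcal E_2\cap\mathcal E_3$, and let $\bP$ be the orthogonal projection onto $V$. Since $\rank(\bI_l-\bP)\le2u$ and $\|\bB\bar\bD_\bh\|\le L\|\bB\|/2\le\Delta/(2\sqrt u)$, the matrix $\bar\bH=\bP\bB\bar\bD_\bh$ satisfies
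\[
\|\bar\bH\|_F\ge\mu\|\bB\|_F/3-\Delta,\qquad\|\bar\bH\|\le\Delta/\sqrt u.
\]
Moreover, $\bH=\bP\bB\bD_\bh$ satisfies $\bH\bH^\top\succeq\bar\bH\bar\bH^\top$.

By \eqref{polar} and Lemma \ref{tools}(i), the set $\sqrt u\,\mathcal K^\circ$ has a $2C_0$-net $\mathcal M$ with $|\mathcal M|\le e^u$, chosen independently of $\bxi$. Apply Lemma \ref{signs} with $s=3u$ to each pair $(\bh,\bq)\in\mathcal N\times\mathcal M$, using \eqref{decomp}. With probability at least $1-e^{-u}$ over $\bxi$, all these pairs satisfy
\[
\|\bP(\bB\bA\bh-\rho\bq)\|_2\ge\frac{\mu\|\bB\|_F}{3}-C\Delta>\frac{\mu\|\bB\|_F}{4}=(2C_0+1)\rho.
\]
The constant $C$ here does not depend on $C_1$, so the strict inequality follows from \eqref{large} once $C_1$ is large. On this event, no point $\bB\bA\bh$ with $\bh\in\mathcal N$ belongs to $\rho\,\mathcal C$, where
\[
\mathcal C=\sqrt u\,\mathcal K^\circ+\{\bq\in\R^l:\|\bP\bq\|_2\le1\}.
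\]

The set $\mathcal C$ is closed and convex. Its support function equals $\sqrt u\|\bz\|_{\mathcal K}+\|\bz\|_2$ for $\bz\in V$, and is infinite elsewhere. By separation, each $\bh\in\mathcal N$ has a non-zero $\bz_\bh\in V$ with
\[
\ip{\bz_\bh}{\bB\bA\bh}>\rho\big(\sqrt u\|\bz_\bh\|_{\mathcal K}+\|\bz_\bh\|_2\big).
\]
Rescale $\bz_\bh$ so that the expression in parentheses equals $\sqrt u$. Then $\bz_\bh$ is admissible and
\begin{equation}\label{test}
\ip{\bz_\bh}{\bB\bA\bh}>\rho\sqrt u.
\end{equation}

\medskip\noindent\emph{Step 6: Conclusion.}
With probability at least $1-(1+4+1+1)e^{-u}$, both \eqref{osc} and \eqref{test} hold. Given $\bh'\in S$, choose $\bh\in\mathcal N$ with $\bh-\bh'\in U$. Then
\[
\sqrt u\,\|\bB\bA\bh'\|_2\ge\ip{\bz_\bh}{\bB\bA\bh}-\ip{\bz_\bh}{\bB\bA(\bh-\bh')}\ge\sqrt u\,(\rho-C\Delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
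(i) Write $\bB=\bB_1+\bB_2$ with $\rank(\bB_1)\le j$ and $\|\bB_2\|_F=\tau_j(\bB)$. The subspace $T\cap\ker(\bB_1\bA)$ contains $j$ orthonormal vectors $\bh_1,\dots,\bh_j$. If $\bP_T$ is the orthogonal projection onto $T$, then
\[
j\min_{\bh\in T\cap\Sph^{n-1}}\|\bB\bA\bh\|_2^2\le\sum_{i\le j}\|\bB_2\bA\bh_i\|_2^2\le\|\bB_2\bA\bP_T\|_F^2.
\]
The right side has expectation $2j\,\tau_j^2(\bB)$.

(ii) Let $n=1+N$ with $N$ large. Let $\zeta_i$ take each of the values $\pm L/2$ with probability $2/L^2$, and be zero otherwise. Let $\bq_i$ be uniform on the $2N$ signed standard basis vectors of $\R^N$. Take all these variables independent, and put $\ba_i=\zeta_i(1,\sqrt N\bq_i)$. These rows are centered and isotropic. Define
\[
S=\Big\{\frac{(1,\bv)}{\sqrt{1+\|\bv\|_2^2}}:\ \bv\in\{0,\pm N^{-1/2}\}^N\text{ has at most }m\text{ non-zero entries}\Big\}.
\]

Every point of $S$ is within $\ell_1$ distance $2m/\sqrt N$ of $\bh_0=(1,\mathbf 0)$. Hence $w(S)\lesssim m\sqrt{\log(n)/N}$, which tends to zero as $N\to\infty$. The square root of the left side of \eqref{sb} is a $\sqrt2$-Lipschitz function of $\bh$, and it equals $\sqrt2$ at $\bh_0$. So \eqref{sb} holds on $S$ with $\mu=1$ for large $N$. Next, $|\ip{\ba_i}{\bh}|\le2|\zeta_i|$ on $S$ and $\E|\zeta_i|=2/L$, so $W(S)\le4\sqrt m/L$.

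Finally, with probability at least $1-m^2/N$, the vectors $\bq_i$ have distinct supports. In that case $\bv=-N^{-1/2}\sum_i\bq_i$ defines a point of $S\cap\ker\bA$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
For $p\ge k$, a family of at most $p$ hyperplanes divides $\R^k$ into at most $\sum_{i\le k}\binom pi\le(ep/k)^k$ cells. By induction on the layers, $\R^k$ is covered by at most $\prod_{i=1}^d(ep_i/k)^k$ closed polyhedral cones on each of which $G$ is linear. Their images are closed polyhedral cones of dimension at most $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gnnlower}]
By Lemma \ref{count}, $T-T$ is covered by at most $N^2$ subspaces $E$ of dimension at most $2k$. Each non-empty set $S=T'\cap E$ satisfies \eqref{sb} and has $w(S),W(S)\le\sqrt{2k}$. Thus \eqref{gnncond} implies \eqref{rankcond} with $u+2\log N$ in place of $u$. Apply \eqref{lower} to each of these sets and take a union bound.
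\end{proof}

\begin{proof}[Proof of Corollary \ref{gnn}]
Use the notation of the proof of Theorem \ref{main}, and condition on $\bA$. The vector $\bM\bh$ lies in one of at most $N^2$ fixed subspaces $\bM E$, each of dimension at most $2k$. By Gaussian concentration, with probability at least $1-e^{-u}$, the projections of $\bw$ onto all of them have norm at most
\[
Z'=\nu\big(\sqrt{2k}+\sqrt{2u+4\log N}\big)\lesssim\nu\sqrt{kd\log(ep'/k)+u}.
\]
Then $\ip{\bM\bh}{\bw}\le Z'\|\bM\bh\|_2$ in \eqref{basic}, so \eqref{det} holds with $Z'$ in place of $Z/s$. Proposition \ref{gnnlower} allows $s=c\mu\tau_j(\bB)$ with probability at least $1-e^{-u}$. The second bound in \eqref{markov}, which is automatic when $\bx\in T$, completes the proof.
\end{proof}

\end{document}
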